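# A pathwise convergence proof for stochastic dual dynamic programming with quadratic cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** DASC is a variant of Stochastic Dual Dynamic Programming (SDDP) that uses quadratic cuts to solve multistage stochastic programs with strongly convex costs. We give a short proof of its convergence theorem, due to Guigues and Washington. We first show that the trial points converge at every node of the scenario tree, whichever scenarios are sampled. One passage to the limit then shows that the limit policy is optimal if every node is selected infinitely often. The argument is deterministic and rests on the continuity of convex functions and Dini's theorem.

## 1. Introduction

This paper concerns the DASC method of Guigues and Washington [9]. Like SDDP [12], DASC approximates the recourse functions of a multistage stochastic program by maxima of cuts computed along sampled scenarios. Theorem 7.2 of [9], the sole theorem in the earlier version of that paper, makes three almost sure assertions: the approximation errors vanish at the trial points of all nodes, the lower bounds tend to the optimal value, and every accumulation point of the policies is optimal.

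The main difficulty is that a node receives a cut only when it is sampled, whereas its trial point may move at every iteration. The proof in [9] follows Girardeau, Leclère and Philpott [5] and Guigues [6]. For the iterations that visit a node, it uses Lipschitz bounds and a lemma of [5] comparing consecutive models. For the other iterations, it uses a lemma of [8] based on independence and the strong law of large numbers. For the optimality of accumulation points, it refers to [7].

Leclère [10] recently gave a more direct analysis of methods with uniformly Lipschitz cuts. He writes the optimality gap as a conditional expectation of Bellman residuals and bounds these by the growth of a potential, using a volume or covering estimate. This yields rates without strong convexity, but it too depends on the conditional law of each sample.

**The contributions of this paper are the following.**

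**(A) A deterministic proof for DASC.** Strong convexity, which [9] uses to validate the cuts, also removes the difficulty above. The models increase to a limit, and the stage problems written with the limit models have unique solutions. Hence the trial points converge, and the iterations that miss a node have the same limit as those that visit it. We need no law of large numbers, conditional expectation, Lipschitz constant or covering estimate, and all three assertions come from one chain of inequalities. The conclusion is also stronger: the whole sequence of policies converges, under any rule that selects every node infinitely often.

**(B) The deterministic method QCC.** For completeness, we also prove the complexity theorem of [9] in one paragraph. This is a condensation of the original argument, and we claim no new idea for it.

Several ingredients of (A) have precedents. Limits of monotone models are used by Akian, Chancelier and Tran [1] and by Bet and Fischer [4], who work along subsequences of trial points. Barty [3] applies epi-convergence to SDDP policies in an almost sure setting. The stability of a unique minimizer is classical [15, Chapter 7]. The condition that every scenario be visited infinitely often appears in Philpott and Guan [13] for linear problems, where only finitely many cuts can occur. Barros and Guigues [2] use strong convexity to control the movement of trial points in a complexity analysis of a modified SDDP. What we add is the use of convergence of the trial points to dispense with the probabilistic analysis.

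Section 2 presents the problem and Section 3 recalls DASC. Section 4 proves its convergence. Section 5 treats QCC, and Section 6 discusses the scope of the argument.

### 1.1. Definitions and notation

The norm is Euclidean. A function $G$ with values in $\mathbb R\cup\{+\infty\}$ is *$\alpha$-convex* on a convex set if, for all $x,x'$ in that set and $0<s<1$,
$$G(sx+(1-s)x')\le sG(x)+(1-s)G(x')-\tfrac{\alpha}{2}s(1-s)\|x-x'\|^2 .$$
If $\beta$ is a subgradient of such a function at $z$, then on that set
$$G(x)\ge G(z)+\langle\beta,x-z\rangle+\tfrac\alpha2\|x-z\|^2. \tag{1}$$
To see this, take $x'=z$, bound the left side of the definition below by $G(z)+s\langle\beta,x-z\rangle$, subtract $G(z)$, divide by $s$ and let $s\downarrow0$.

We use two textbook results.

- A finite convex function on an open convex subset of $\mathbb R^d$ is continuous and has a subgradient at every point [14, Theorems 10.1 and 23.4].
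- (Dini) If continuous functions on a compact set increase pointwise to a continuous function, the convergence is uniform.

## 2. Multistage stochastic programs and their value functions

Given $x_0$, the problem is
$$\min\ \mathbb E\Big[\sum_{t=1}^T f_t(x_t,x_{t-1},\xi_t)\Big]\quad\text{subject to}\quad x_t\in X_t(x_{t-1},\xi_t),\quad t=1,\dots,T, \tag{2}$$
where $x_t$ is a function of $(\xi_1,\dots,\xi_t)$ and
$$X_t(x,\xi_t)=\{y\in\mathcal X_t:\ g_t(y,x,\xi_t)\le0,\ A_ty+B_tx=b_t\}.$$
The data $A_t,B_t,b_t$ are part of $\xi_t$. For the constraints called type S1 in [9], we omit $g_t$ and absorb $y\ge0$ into $\mathcal X_t$.

Put $\mathcal X_0=U_0=\{x_0\}$. For $t\ge1$, let $U_t$ be the open $\varepsilon$-neighborhood of $\mathcal X_t$. The assumptions are as follows.

**(H0)** The vectors $\xi_t$ are independent and finitely supported, and $\xi_1$ is deterministic.

**(H1)** For some $\varepsilon>0$, every $t=1,\dots,T$ and every $\xi$ in the support of $\xi_t$:

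- (a) $f_t(\cdot,\cdot,\xi)$ is $\alpha_t(\xi)$-convex on $\mathcal X_t\times\mathcal X_{t-1}$, with $\alpha_t(\xi)>0$;
- (b) $\mathcal X_t\subset\mathbb R^d$ is nonempty, compact and convex;
- (c) $X_t(x,\xi)\neq\emptyset$ for all $x\in U_{t-1}$;
- (d) on $\mathcal X_t\times U_{t-1}$, the function $f_t(\cdot,\cdot,\xi)$ is finite, and both it and the components of $g_t(\cdot,\cdot,\xi)$ are convex and lower semicontinuous.

**Remark 2.1.** We do not need the relative interior and Slater conditions of [9]. Of item (d), only the convexity of $g_t$ is listed in [9]. The rest is assumed there tacitly, since the proof applies [6, Lemma 2.1], whose hypotheses include it. Without such conditions DASC need not be defined. On $[0,1]$, the cost $y^2$ redefined as $1$ at $y=0$ has no minimizer, and the cost $y^2+x^2-\sqrt x$ gives a recourse function with no subgradient at $x=0$.

The histories of $(\xi_t)$ form a finite tree. Its root $n_0$, at stage $0$, has a single child $n_1$. We write $\mathcal N_t$ for the nodes of stage $t$, $C(n)$ for the children of $n$, $\xi_m$ for the realization at node $m$, and $p_m>0$ for the transition probability into $m$. A policy is a family $(x_n)$ indexed by the nodes, with $x_{n_0}=x_0$.

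For $m\in\mathcal N_t$, define on $\mathcal X_t\times U_{t-1}$ the convex lower semicontinuous function
$$\varphi_m(y,x)=\begin{cases}f_t(y,x,\xi_m)&\text{if }y\in X_t(x,\xi_m),\\+\infty&\text{otherwise.}\end{cases}$$
For a continuous convex $W:\mathcal X_t\to\mathbb R$, set
$$\mathcal V_mW(x)=\min_{y\in\mathcal X_t}\ \varphi_m(y,x)+W(y),\qquad \mathcal T_tW=\sum_{m\in C(n)}p_m\mathcal V_mW. \tag{3}$$
By (H0), the sum is the same for all $n\in\mathcal N_{t-1}$. Both operators are nondecreasing in $W$, and $|\mathcal V_mW-\mathcal V_mW'|\le\max_{\mathcal X_t}|W-W'|$. Put $\alpha_t=\mathbb E[\alpha_t(\xi_t)]$.

The next proposition is standard. Its strong convexity statement is [9, Proposition 4.2].

**Proposition 2.2.** *The functions $\mathcal V_mW$ and $\mathcal T_tW$ are finite, convex and continuous on $U_{t-1}$, and $\mathcal T_tW$ is $\alpha_t$-convex on $\mathcal X_{t-1}$. For $x\in\mathcal X_{t-1}$, the minimizer in (3) is unique.*

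*Proof.* The minimum is finite and attained by (H1)(b)–(d). Let $y,y'$ be minimizers for $x,x'$. Testing with $sy+(1-s)y'$ gives
$$\mathcal V_mW(sx+(1-s)x')\le s\mathcal V_mW(x)+(1-s)\mathcal V_mW(x')-\tfrac a2s(1-s)\big(\|x-x'\|^2+\|y-y'\|^2\big),$$
with $a=0$ in general and $a=\alpha_t(\xi_m)$ when $x,x'\in\mathcal X_{t-1}$. This proves the convexity statements and, for $x=x'$, uniqueness. Continuity follows because $U_{t-1}$ is open or a single point. ∎

The recourse functions are $\mathcal Q_{T+1}=0$ and $\mathcal Q_t=\mathcal T_t\mathcal Q_{t+1}$ for $t=T,\dots,1$. By Proposition 2.2, each $\mathcal Q_t$ is finite, convex and continuous on $U_{t-1}$.

## 3. The DASC method

**Initialization.** Let $\mathcal Q_t^0\equiv-\infty$ for $t\le T$, and $\mathcal Q_{T+1}^k\equiv0$ for all $k$. Iteration $k\ge1$ consists of two passes.

**Forward pass.** Set $x_{n_0}^k=x_0$. For $t=1,\dots,T$, $n\in\mathcal N_{t-1}$ and $m\in C(n)$, let $x_m^k$ solve the stage problem at $x_n^k$ with the current model. Its value is
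$$v_m^k:=\mathcal V_m\mathcal Q_{t+1}^{k-1}(x_n^k)=\varphi_m(x_m^k,x_n^k)+\mathcal Q_{t+1}^{k-1}(x_m^k). \tag{4}$$
For $k=1$ any feasible decisions may be taken. We use (4) only for $k\ge2$.

**Backward pass.** Select a path $n_0=n_0^k,n_1^k,\dots,n_T^k$ in the tree. For $t=T,\dots,1$, let $z$ be the trial point $x_n^k$ at the node $n=n_{t-1}^k$. Take a subgradient $\beta_t^k$ at $z$ of the function $\mathcal T_t\mathcal Q_{t+1}^k:U_{t-1}\to\mathbb R$, and set
$$\mathcal C_t^k(x)=\mathcal T_t\mathcal Q_{t+1}^k(z)+\langle\beta_t^k,x-z\rangle+\tfrac{\alpha_t}2\|x-z\|^2,\qquad \mathcal Q_t^k=\max(\mathcal Q_t^{k-1},\mathcal C_t^k). \tag{5}$$

The step $t=1$ only records the lower bound $\mathcal Q_1^k(x_0)=\mathcal T_1\mathcal Q_2^k(x_0)$. The two sequences of first stage values considered in [9] are $\mathcal Q_1^{k-1}(x_0)$ and $\mathcal Q_1^k(x_0)$.

**Remark 3.1 (computing the slopes).** In [9], $\beta_t^k=\sum_mp_m\beta^{km}$ is obtained from multipliers. Let $W=\mathcal Q_{t+1}^k$, let $\bar y$ solve (3) at $z$ with optimal multipliers $\lambda$ and $\nu\ge0$, and put
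$$L(y,x)=f_t(y,x,\xi_m)+\langle\lambda,A_my+B_mx-b_m\rangle+\langle\nu,g_t(y,x,\xi_m)\rangle .$$
For differentiable data, the formula of [9] is $\beta^{km}=\nabla_xL(\bar y,z)$. This is a subgradient of $\mathcal V_mW$ at $z$, because
$$\begin{aligned}\varphi_m(y,x)+W(y)&\ge L(\bar y,z)+\langle\nabla_yL(\bar y,z),y-\bar y\rangle+W(y)+\langle\beta^{km},x-z\rangle\\&\ge\mathcal V_mW(z)+\langle\beta^{km},x-z\rangle .\end{aligned}$$
The first inequality uses $\varphi_m\ge L$ and the convexity of $L$. The second is the first-order condition at $\bar y$, which minimizes $L(\cdot,z)+W$ on $\mathcal X_t$ with value $\mathcal V_mW(z)$.

For nondifferentiable data, [9] uses partial subgradients, and its proof takes the resulting $\beta^{km}$ to be a subgradient of $\mathcal V_mW$. They must be chosen so that this holds, as otherwise the theorem fails. For example, take $T=2$, $\mathcal X_1=\mathcal X_2=[-1,1]$, $f_1=(y-\frac12)^2$ and $f_2=y^2+x^2+|y-x|$. At $z=0$, the partial subgradient $1$ gives the cut $x+x^2$ and lower bounds of at least $\frac14$, although the policy $x_1=x_2=\frac16$ costs $\frac16$.

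## 4. Convergence of DASC

The sampling assumption of [9] is the following.

**(H2)** The selected paths are independent, each with the law of $(\xi_1,\dots,\xi_T)$.

The next theorem contains [9, Theorem 7.2].

**Theorem 4.1.** *Assume (H0) and (H1). In any run of DASC that selects every node infinitely often:*

*(i) for $t=1,\dots,T+1$ and every $n\in\mathcal N_{t-1}$,*
$$\lim_{k\to\infty}\ \mathcal Q_t(x_n^k)-\mathcal Q_t^k(x_n^k)=0;$$

*(ii) the lower bounds $\mathcal Q_1^k(x_0)$ converge to $\mathcal Q_1(x_0)$, which is the optimal value of (2), and the policies $(x_n^k)_n$ converge to an optimal policy.*

*Under (H2), almost every run selects every node infinitely often, so (i) and (ii) hold almost surely.*

*Proof.* **Step 1: the models converge.** We show by backward induction on $t$ that $\mathcal Q_t^k\le\mathcal Q_t$ on $\mathcal X_{t-1}$ for all $k$. This is clear for $t=T+1$. If it holds for $t+1$, then $\mathcal T_t\mathcal Q_{t+1}^k\le\mathcal Q_t$ on $U_{t-1}$. Applying to $\mathcal T_t\mathcal Q_{t+1}^k$ inequality (1) on $\mathcal X_{t-1}$, and the subgradient inequality on $U_{t-1}$, we get
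$$\mathcal C_t^k\le\mathcal Q_t\ \text{ on }\mathcal X_{t-1},\qquad \mathcal C_t^k\le\mathcal Q_t+\tfrac{\alpha_t}2(\operatorname{diam}U_{t-1})^2\ \text{ on }U_{t-1}.$$
The first bound completes the induction. The second shows that the convex function $\mathcal Q_t^\infty:=\sup_k\mathcal Q_t^k$ is finite on $U_{t-1}$, hence continuous there. By Dini's theorem,
$$\mathcal Q_t^k\to\mathcal Q_t^\infty\ \text{ uniformly on }\mathcal X_{t-1},\qquad\text{and}\qquad\mathcal Q_t^\infty\le\mathcal Q_t\ \text{ on }\mathcal X_{t-1}. \tag{6}$$

**Step 2: the trial points converge.** We proceed forward from the root, where the sequence is constant. Suppose that $x_n^k\to x_n^*$ for some $n\in\mathcal N_{t-1}$, and let $m\in C(n)$. By (6), $\mathcal V_m\mathcal Q_{t+1}^{k-1}$ converges uniformly to the continuous function $\mathcal V_m\mathcal Q_{t+1}^\infty$. Hence $v_m^k\to\mathcal V_m\mathcal Q_{t+1}^\infty(x_n^*)$.

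Let $y$ be an accumulation point of $(x_m^k)_k$. By (4), (6) and the lower semicontinuity of $\varphi_m$,
$$\varphi_m(y,x_n^*)+\mathcal Q_{t+1}^\infty(y)\le\mathcal V_m\mathcal Q_{t+1}^\infty(x_n^*).$$
So $y$ is the unique solution $x_m^*$ of the problem defining the right side. Since $\mathcal X_t$ is compact, it follows that
$$x_m^k\to x_m^*,\qquad v_m^k\to\varphi_m(x_m^*,x_n^*)+\mathcal Q_{t+1}^\infty(x_m^*)<+\infty. \tag{7}$$
In particular, the policy $(x_n^*)$ is feasible.

**Step 3: the limit models are exact at the limit points.** We show by backward induction on $t$ that
$$\mathcal Q_t^\infty(x_n^*)=\mathcal Q_t(x_n^*)\qquad\text{for all }n\in\mathcal N_{t-1}. \tag{8}$$
Both sides vanish for $t=T+1$. Assume (8) for $t+1$, and fix $n\in\mathcal N_{t-1}$. Whenever iteration $k\ge2$ selects $n$, (5) gives
$$\mathcal Q_t^\infty(x_n^k)\ge\mathcal C_t^k(x_n^k)=\mathcal T_t\mathcal Q_{t+1}^k(x_n^k)\ge\mathcal T_t\mathcal Q_{t+1}^{k-1}(x_n^k)=\sum_{m\in C(n)}p_mv_m^k .$$
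Let $k\to\infty$ along these iterations. By (7) and the induction hypothesis, we obtain the middle inequality in
$$\mathcal Q_t(x_n^*)\ \ge\ \mathcal Q_t^\infty(x_n^*)\ \ge\sum_{m\in C(n)}p_m\big[\varphi_m(x_m^*,x_n^*)+\mathcal Q_{t+1}(x_m^*)\big]\ \ge\ \mathcal Q_t(x_n^*). \tag{9}$$
The first inequality is (6), and the last follows from the definition of $\mathcal Q_t$. Thus equality holds throughout, which proves (8).

**Conclusion.** By (6)–(8), both $\mathcal Q_t(x_n^k)$ and $\mathcal Q_t^k(x_n^k)$ tend to $\mathcal Q_t(x_n^*)$. This proves (i), and the case $t=1$ is the convergence of the lower bounds.

Every feasible policy satisfies
$$\mathcal Q_t(x_n)\le\sum_{m\in C(n)}p_m\big[\varphi_m(x_m,x_n)+\mathcal Q_{t+1}(x_m)\big],\qquad n\in\mathcal N_{t-1},\quad t\le T.$$
Substituting these inequalities into one another from the root shows that its expected cost is at least $\mathcal Q_1(x_0)$. For $(x_n^*)$ they are equalities by (9), so its cost is exactly $\mathcal Q_1(x_0)$. This proves (ii).

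Finally, under (H2), a node of probability $\pi>0$ is missed in $N$ given iterations with probability $(1-\pi)^N$, which tends to $0$. So almost surely no node has a last visit, and each is selected infinitely often. ∎

## 5. Complexity of QCC

QCC minimizes $\phi=\tilde f+\tilde h$. Both functions are proper, convex and lower semicontinuous, $\tilde f$ is $\mu$-convex with $\mu>0$, and $\operatorname{dom}\tilde h\subseteq\operatorname{dom}\tilde f$ has diameter at most $D$. A subgradient oracle $\tilde f'$ satisfies
$$\|\tilde f'(u)-\tilde f'(x)-\mu(u-x)\|\le2M_f+L_f\|u-x\|\qquad\text{on }\operatorname{dom}\tilde h.$$
Put $q_x(u)=\tilde f(x)+\langle\tilde f'(x),u-x\rangle+\frac\mu2\|u-x\|^2+\tilde h(u)$. Integrating along $[x,u]$ gives
$$q_x(u)\ge\phi(u)-2M_f\|u-x\|-\tfrac{L_f}2\|u-x\|^2. \tag{10}$$

Given $\bar\varepsilon>0$, let $\kappa=8(M_f^2+\bar\varepsilon L_f)/(\mu\bar\varepsilon)$ and $\tau=\kappa/(1+\kappa)$. Starting from $x_0\in\operatorname{dom}\tilde h$, QCC builds models $\Gamma_j\le\phi$, with minimizer $x_j$ and minimum $\gamma_j$, such that
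$$\Gamma_1\ge q_{x_0},\qquad\Gamma_{j+1}\ge\tau\bar\Gamma_j+(1-\tau)q_{x_j}.$$
Here $\bar\Gamma_j$ is some $\mu$-convex function that also attains the minimum $\gamma_j$ at $x_j$. Let $\phi_j=\min_{i\le j}\phi(x_i)$ and $\bar t=M_f^2+(L_f/2+1)D^2$.

**Theorem 5.1** ([9, Theorem 2.6]). *If $j\ge1$ and $j\ge1+(1+\kappa)\log\frac{4\bar t}{3\bar\varepsilon}$, then $\phi_j-\min\phi\le\phi_j-\gamma_j\le\bar\varepsilon$.*

*Proof.* We use the recursion of [9], which follows [11]. With $r=\|x_{i+1}-x_i\|$, inequalities (1) and (10) give
$$\begin{aligned}\gamma_{i+1}&\ge\tau\gamma_i+(1-\tau)\Big[\phi(x_{i+1})+\tfrac{\kappa\mu-L_f}2r^2-2M_fr\Big]\\&\ge\tau\gamma_i+(1-\tau)\big[\phi(x_{i+1})-\bar\varepsilon/4\big],\end{aligned}$$
since $(\kappa\mu-L_f)/2\ge4M_f^2/\bar\varepsilon$. Fix $j$ and put $c=\phi_j-\bar\varepsilon/4$. Then $c-\gamma_{i+1}\le\tau(c-\gamma_i)$ for $1\le i<j$. By (10), $c-\gamma_1\le2M_fD+L_fD^2/2\le\bar t$. Therefore $c-\gamma_j\le e^{-(j-1)/(1+\kappa)}\,\bar t\le3\bar\varepsilon/4$. Since $\gamma_j\le\min\phi$, the theorem follows. ∎

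## 6. Conclusion and extensions

The convergence of DASC follows from the convergence of its trial points, which holds for every sequence of selected paths. Two comments delimit the argument.

**(A) Other cuts and selection rules.** Theorem 4.1 covers cyclic, dependent and adaptive rules that select every node infinitely often, but it gives no rate. With the quadratic term removed from (5), the same proof applies to SDDP. In that case (H1)(a) can be weakened to strict convexity of $f_t$ in its first argument, since only uniqueness of the minimizer in (3) is used.

**(B) The role of uniqueness.** The pathwise statement fails for SDDP with merely convex costs. Take $T=3$, $\mathcal X_1=\mathcal X_3=\{0\}$, $\mathcal X_2=[-1,1]$, $f_1=f_2=0$ and $f_3(y,x)=\max(x,0)$, with two scenarios that branch at stage 2 and are selected alternately. The forward pass may return $-1$ at the stage 2 node about to be selected and $1$ at the other. Then $\mathcal Q_3^k\equiv0$, and the error at each of these nodes equals $1$ at every second iteration. General convex problems therefore need a further hypothesis, such as independent sampling, which the strongly convex case does not.
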